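# Strategic Seeding with an Uncertain Learning Rate: Pure Equilibrium at Long Horizons Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network influence game of Johnson, George, and D'Souza, players seed opinions that then spread for $T$ steps by DeGroot averaging with learning rate $\alpha$. With two players and one seed each, a pure Nash equilibrium exists in the consensus limit. We ask from which horizon onward an exact pure equilibrium is guaranteed when $\alpha$ is known only to lie in a given open interval, however short. For weighted directed networks on a certain fixed number of nodes, we show that deciding whether such a horizon exists is $\Sigma_2$-complete, and that when it exists it has no computable upper bound. Deciding whether the guarantee holds at every horizon is $\Pi_1$-complete. These lower bounds hold even though opinions in our networks converge at a uniform geometric rate. For a single known $\alpha$ we prove the weaker result that deciding existence at every horizon is as hard as the Positivity problem for linear recurrences.

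## 1 Introduction

Rival campaigns care about what a population believes on a particular day, and on that day its members usually still disagree. Beginning with the influence maximization problem [11], many models have asked where such campaigns should place their seeds and whether any choice of seeds is stable; see, for example, [2, 4]. Stability can be NP-hard to decide [8].

Johnson, George, and D'Souza [9] introduced the *network influence game* (NIG), in which seeded opinions follow the DeGroot dynamic [6] for $T$ steps. They argue that a pure Nash equilibrium exists when $T$ is large enough for consensus, and they construct networks that have none at a shorter horizon. They leave open the problem of finding conditions that guarantee existence before consensus. The natural improvements of their result are therefore a bound on how large $T$ must be, and a criterion for the networks on which $T$ does not matter.

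We show that neither is possible, already for two players with one seed each, if the guarantee has to tolerate any uncertainty in the learning rate $\alpha$. Fix an open interval of rates. From any computer program we build a weighted directed network, on a number of nodes that does not depend on the program. The network has an exact pure equilibrium for all rates in the interval and all sufficiently large $T$ if and only if the program enumerates a finite set. Each individual game is a finite matrix game, and the opinions evolve linearly. The computation is carried out by the utility function, whose ratios allow different modes of the dynamic to be multiplied.

Section 2 recalls the model. Section 3 contains the construction. Section 4 derives the lower bounds and examines three restricted settings: a unique most central node, undirected networks, and a known rate. Section 5 compares the results with earlier work and lists open problems.

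## 2 Model

We use the NIG of [9] with two players and unit budgets. A *network* $G$ is a strongly connected digraph on $n$ nodes with positive rational weights $w(u,v)$, where the weights entering each node sum to one. Let $L$ be the stochastic matrix with $L_{vu}=w(u,v)$. For a *learning rate* $0<\alpha<1$, the influence matrix is
$$\Gamma=(1-\alpha)I+\alpha L .$$

Fix a rational $0<\varepsilon<1/2$ for the whole paper. Each player seeds at most one node. A node seeded by one player starts with opinion $1$ toward that player and $0$ toward the other. A node seeded by both starts with $1/2$ toward each, and an unseeded node starts with $\varepsilon$ toward each. At the *horizon* $T\ge1$, the opinions toward player $i$ are $\mathbf x_i(T)=\Gamma^T\mathbf x_i(0)$, and that player's utility is
$$\pi_i=\frac1n\sum_v\frac{x_i^v(T)}{x_1^v(T)+x_2^v(T)} .$$
Here $\Gamma^T$ is a matrix power. By *equilibrium* we always mean an exact pure Nash equilibrium.

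### 2.1 Margins and Settling Time

Put $\kappa=2\varepsilon/(1-2\varepsilon)$ and $g(x,y)=(x-y)/(x+y+\kappa)$. When the players seed $u$ and $u'$, direct substitution shows that $n(1-2\varepsilon)(\pi_1-\pi_2)$ equals the *margin*
$$\Delta(u,u')=\sum_v g\big((\Gamma^T)_{vu},(\Gamma^T)_{vu'}\big). \tag{1}$$
We say that $u$ *beats* $u'$ if $\Delta(u,u')>0$. The empty strategy corresponds to a zero column in (1), so every node beats it.

An equilibrium exists exactly when some node is unbeaten. If $u$ is unbeaten, then both players seeding $u$ is an equilibrium. If every node is beaten, then in any profile a player with utility at most $1/2$ can obtain more than $1/2$.

As $T\to\infty$, the margin tends to $n\,g(c^u,c^{u'})$, where $c^u$ is the eigenvector centrality of $u$. A most central node is therefore unbeaten in the consensus limit.

Fix a nonempty open interval $\mathcal A\subseteq(0,1)$ with rational endpoints. Call a horizon $T$ *safe* for $G$ if an equilibrium exists at $T$ for every $\alpha\in\mathcal A$. The *settling time* $T^*(G)$ is the least $T_0\ge1$ such that every $T\ge T_0$ is safe, and is $\infty$ if there is no such $T_0$. The safety of one horizon is a first-order statement about polynomials in $\alpha$, so it is decidable by Tarski's theorem [18].

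## 3 On the Horizons That Admit a Pure Nash Equilibrium

This section shows that networks can simulate a simple kind of algebraic test, and that these tests can simulate programs.

Write $|N|$ for the sum of the absolute values of the entries of a matrix $N$. A *test* consists of a rational square matrix $N$ with $|N|\le1/100$, a rational vector $z_0$, and a polynomial $F$ with rational coefficients. Its *value* is
$$f(\gamma,t)=F\big((I+\gamma N)^tz_0\big),\qquad 0<\gamma<1,\quad t=0,1,2,\dots$$

### 3.1 From Tests to Networks

The network below has three strong seeds, called hubs. Hub 1 always beats hub 2, and hub 2 always beats hub 3. The test determines whether hub 3 beats hub 1 and closes the cycle. Placing a linear system inside a Markov chain as a small perturbation is a known device [1, 19]. The additional work here is to evaluate $F$ through the utilities, for all $\alpha$ and $T$ at once.

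**Proposition 1.** *From a test one can compute a network on a complete loopless digraph such that, for all $\alpha\in(0,1)$ and $T\ge1$, with $\gamma=\alpha/(2-\alpha)$:*

1. *if $f(\gamma,T-1)\ge1$, an equilibrium exists;*
2. *if $f(\gamma,T-1)\le-1$, no equilibrium exists;*
3. *any two nodes' opinions toward a player at time $T$ differ by at most $(1-\alpha/5)^T$.*

*The number of nodes depends only on $\varepsilon$, the dimension of $N$, and a given bound on $\deg F$.*

*Proof.* **Preparing the polynomial.** Let $z(t)=(I+\gamma N)^tz_0$. By adding zero rows and columns to $N$, append constant coordinates to $z$: one equal to $1$, and one holding the coefficient in $F$ of each monomial within the degree bound. Then $f=Q(z(t))$ for a homogeneous form $Q$ of odd degree $d\ge3$ that depends only on the dimension and the degree bound. Let $U$ be the $d$th power of the coordinate that equals $1$. Let $D$ be the new dimension, and let $K=\|z_0\|_\infty\ge1$.

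Let $\tau$ range over the six ordered pairs $ij$ of distinct elements of $\{1,2,3\}$. Put
$$Q_{12}=Q_{23}=Q,\qquad Q_{31}=-Q-2U,\qquad Q_{21}=Q_{32}=Q_{13}=0 .$$
There are a finite set $\mathcal L$ of rational linear forms, integers $m(\ell,\tau)$, and an integer $\Lambda>0$ such that
$$\sum_{\ell\in\mathcal L}m(\ell,\tau)\,\ell^{\,p}=\begin{cases}\Lambda Q_\tau&\text{if }p=d,\\0&\text{if }1\le p<2d,\ p\ne d.\end{cases} \tag{2}$$
To see this, write $Q_\tau$ as a rational combination of $d$th powers of rational linear forms. A Vandermonde system gives rationals $c_1,\dots,c_{2d-1}$ for which $\sum_kc_kk^p$ is $1$ when $p=d$ and $0$ for the other $p$ in (2). Replace each form $\ell$ by the forms $k\ell$, multiply its coefficient by $c_k$, and clear denominators. When $Q_\tau=0$ we take $m(\cdot,\tau)=0$.

**A chain with self-loops.** Set
$$\nu=\frac1{100D},\qquad M=\begin{pmatrix}N&0\\ \nu I&N\end{pmatrix},\qquad y_0=\begin{pmatrix}z_0/K\\0\end{pmatrix},\qquad \xi(T)=(I+\gamma M)^Ty_0-y_0 .$$
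Then $|M|\le3/100$, and the lower half of $\xi(T)$ is $\nu\gamma T\,z(T-1)/K$.

We will choose a large integer $m_0>\max|m(\ell,\tau)|$, and afterwards a small rational $\eta>0$ with $\eta\|\ell\|_1\le1$ for all $\ell\in\mathcal L$. The chain has three kinds of states. Each state other than a hub carries a label $(\lambda,\tau)$, where $\lambda$ is a row vector of length $2D$.

- There are three *hubs*, named $1,2,3$.
- For each $k\le2D$ and each $\tau$, there is a *register* $(k,\tau)$ with label $(\mathbf e_k,\tau)$.
- For each $\ell\in\mathcal L$ and each $\tau$, there are $m_0+m(\ell,\tau)$ *readers* with label $((0,\eta\ell),\tau)$.

Define a probability row vector $\mu$ as follows. Each hub has mass $1/4$. Register $(k,\tau)$ has mass $\sum_l|M_{lk}|+1/(200D)$, so the registers have total mass at most $0.24$. The readers share the remainder equally.

Define a matrix $E$ whose hub rows are zero. If $v$ has label $(\lambda,ij)$, the only possibly nonzero entries of its row are
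$$E_{v,i}=-E_{v,j}=\lambda My_0,\qquad E_{v,(k,ij)}=-E_{v,(k,ji)}=\tfrac12(\lambda M)_k .$$
Clearly $E\mathbf 1=0$. We also have $\mu E=0$. Indeed, rows labelled $(\lambda,ij)$ and $(\lambda,ji)$ cancel, which accounts for the registers and for the multiplicities $m_0$. Rows are linear in $\lambda$, so the rest cancels by (2) with $p=1$.

Let $B=\mathbf 1\mu+E$. Since $\|\lambda\|_1\le1$, the matrix $B$ is positive and stochastic, and for every $v$,
$$B_{vh}\ge\tfrac15\ \text{ for each hub }h,\qquad B_{vu}\le\tfrac1{10}\ \text{ for each other state }u. \tag{3}$$

Put $a=\alpha/2$, $\rho=(1-a)^T$, and $R=((1-a)I+aB)^T$. Note that $\gamma=a/(1-a)$. The matrix $\mathbf 1\mu$ is idempotent and annihilates $E$ on both sides, so
$$R=(1-\rho)\mathbf 1\mu+\rho(I+\gamma E)^T .$$
For a hub $h$, let $\chi_{ij}(h)$ be $1$ if $h=i$, $-1$ if $h=j$, and $0$ otherwise. Column $h$ of $(I+\gamma E)^T$ has entry $1$ at $h$, entry $0$ at the other hubs, and entry $\chi_\tau(h)\lambda\xi(T)$ at a state labelled $(\lambda,\tau)$. This follows by induction on $T$: applying $E$ to that column gives $\chi_\tau(h)\lambda M(y_0+\xi(T))$ at such a state, and $\xi(T+1)-\xi(T)=\gamma M(y_0+\xi(T))$. Hence, for $v$ labelled $(\lambda,\tau)$,
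$$R_{vh}=\frac{1-\rho}4+\rho\,\chi_\tau(h)\,\lambda\xi(T). \tag{4}$$

**The network.** Each state $v$ gives two twin nodes $(v,\pm1)$. A node gives weight $B_{vu}/4$ to each node over a state $u\ne v$, weight $(1+B_{vv})/2$ to its twin, and weight $0$ to itself. This defines $L$.

On vectors that agree on twins, $L$ acts as $(I+B)/2$. The difference of the indicator vectors of the twins over $u$ is an eigenvector with eigenvalue $-(1+B_{uu})/2$. Therefore
$$(\Gamma^T)_{(v,\sigma),(u,\sigma')}=\frac{R_{vu}}2+\mathbb 1_{\{u=v\}}\,\frac{\sigma\sigma'}2\Big(1-\alpha-\alpha\,\frac{1+B_{uu}}2\Big)^T. \tag{5}$$
Exchanging one pair of twins is an automorphism. Twins therefore tie with each other and have equal margins against all other nodes, so we name strategies by their states.

Each node gives weight at least $1/20$ to every hub node other than itself. Any two rows of $\Gamma$ thus have common mass at least $4\alpha/20$, which proves assertion 3.

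**Hubs beat all other states.** Let $h$ be a hub and $u$ a non-hub. For $k\ge1$, the rows of $B^k$ are convex combinations of rows of $B$, so they satisfy (3). Expanding $R$ binomially gives $R_{vh}-R_{vu}\ge(1-\rho)/10$ for $v\notin\{h,u\}$. Each of the $n-4$ nodes over such states contributes at least $(1-\rho)/(20(1+\kappa))$ to $\Delta(h,u)$.

The other four contributions would sum to zero if $\Gamma^T$ were $I$. Every entry of $\Gamma^T-I$ has absolute value at most $1-(1-\alpha)^T\le2(1-\rho)$, and $g$ is $(2/\kappa)$-Lipschitz in each nonnegative argument. These four contributions therefore total at least $-16(1-\rho)/\kappa$. Choose $m_0$ so that $n-4>320(1+\kappa)/\kappa$. Then $h$ beats $u$ for all $\alpha$ and $T$. This choice fixes $n$.

**Margins between hubs.** By (5), the six hub nodes contribute a total of zero to the margin between two hubs $h$ and $h'$. For a state labelled $(\lambda,\tau)$, put
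$$x=\frac{\rho\,\lambda\xi(T)}S,\qquad\text{where } S=\frac{1-\rho}2+2\kappa .$$
By (4), its two nodes together contribute
$$\frac{2\,(\chi_\tau(h)-\chi_\tau(h'))\,x}{1+(\chi_\tau(h)+\chi_\tau(h'))\,x}.$$
For fixed $\lambda$, this sums to zero over the six pairs $\tau$, as one sees by exchanging $h$ and $h'$ in $\tau$. So only the readers matter, counted with the signed multiplicities $m(\ell,\tau)$.

Write $z=z(T-1)$. A reader has $x=\omega\,\ell(z)$, where $\omega=\eta\nu\rho\gamma T/(KS)>0$. Since $\gamma\le2a$, $a<1/2$, and $1\le\|z\|_\infty\le K(1+\gamma/100)^{T-1}$,
$$\omega\|z\|_\infty\le\omega\|z\|_\infty^2\le\frac{\eta\nu K}{2\kappa}\,aT\,e^{-a(T-1)/2}\le\frac{\eta\nu K}\kappa . \tag{6}$$
In particular, $|x|\le1/2$ for every reader once $\eta$ is small.

A reader with $\tau=12$ contributes
$$2\Big(2x,\ \frac{-x}{1-x},\ \frac{-x}{1+x}\Big)$$
to the vector $(\Delta(1,2),\Delta(2,3),\Delta(3,1))$. The coefficient of $x^d$ here is $2(0,-1,-1)$, because $d\ge3$ is odd. The pairs $23$ and $31$ give $2(-1,0,-1)$ and $2(-1,-1,0)$. Expand through degree $2d-1$. By (2), only the terms of degree $d$ survive the sum over readers. By (6), the remainder is $O(\omega^{2d}\|z\|_\infty^{2d})=\omega^d\,O(\eta^d)$. Since $U(z)=1$, we obtain
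$$\big(\Delta(1,2),\Delta(2,3),\Delta(3,1)\big)=4\Lambda\omega^d\Big[\big(1,\,1,\,-f(\gamma,T-1)\big)+O(\eta^d)\Big].$$
The implied constant is computable and does not depend on $\alpha$, $T$, or $\eta$. Choose $\eta$ so that each error term has absolute value less than $1$.

If $f\ge1$, then hub 1 is unbeaten. If $f\le-1$, then the hubs beat one another cyclically, so every node is beaten. ∎

### 3.2 From Equations to Tests

A test has only two arguments, while a Diophantine equation has many unknowns. We let the rate select a base $\beta$ and the horizon select a real number $x$. The unknowns are stored in the base-$\beta$ digits of $x/2\pi$ and are read from the phases $e^{\mathrm ix\beta^j}$. The use of phases to detect integers goes back to Richardson [16]. The test also enforces $\beta\le e^{2x}$, so that each solution affects only finitely many horizons.

For $P\in\mathbb Z[Z,X_1,\dots,X_k]$, let $\mathcal S(P)$ be the set of integers $q\ge1$ for which $P(q^2,X)=0$ has a solution $X\in\mathbb Z^k$. Say that $P$ has *small solutions* if such solutions exist with $\log(1+\|X\|_\infty)=o(q)$ along some sequence $q\to\infty$.

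**Proposition 2.** *From $P$ and a rational $\gamma_0\in(0,1)$ one can compute a test with the following properties.*

1. *There is a function $\Phi$ such that, whenever $f(\gamma,t)<1$, we have $t\le\Phi(q)$ for some $q\in\mathcal S(P)$.*
2. *If $P$ has small solutions, then $f(\gamma,t)\le-1$ along a sequence with $\gamma$ rational, $\gamma\to\gamma_0$, and $t\to\infty$.*

*The dimension of the test depends only on $k$, and its degree is bounded in terms of $k$ and $\deg P$.*

*Proof.* **The test.** Let $\tilde P$ be a homogeneous integer polynomial of degree $h=\max(1,\deg P)$ with $\tilde P(1,Z,X)=P(Z,X)$. Put
$$r=2k+3,\qquad b=r+4,\qquad J=2r+5 .$$
For a rational $c\in(0,1)$ chosen below, let
$$\delta=\gamma-\gamma_0,\qquad\beta=1/\delta,\qquad s=c\gamma t,\qquad u=s\delta,\qquad x=s\delta^J,$$
$$\zeta_*=(1-c\gamma\delta^J)^t,\qquad\zeta_j=(1+\mathrm ic\gamma\delta^{J-j})^t\quad(0\le j\le r).$$

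We first show that $s$, $u$, and the real and imaginary parts of the $\zeta$'s are rational polynomials in the coordinates of a suitable orbit $(I+\gamma N)^tz_0$. Take $c=\theta^{J+1}$ for a small rational $\theta>0$.

A $3\times3$ block with $c$ on its subdiagonal and zeros elsewhere has the orbit $(1,\,s,\,(s^2-c\gamma s)/2)$. This yields $s$ and $u=\gamma s-\gamma_0s$.

Each $\zeta$ has the form $(1+c\sum_{l=1}^{J+1}p_l\gamma^l)^t$, where the $p_l\in\mathbb Q[\mathrm i]$ do not depend on $c$. Let $C$ be the matrix of size $J+1$ with first row $(cp_l/(-\theta)^{l-1})_l$, with $\theta$ on its subdiagonal, and with zeros elsewhere. Then $\det(I+\gamma C)=1+c\sum_lp_l\gamma^l$, so $\zeta=\det\big((I+\gamma C)^t\big)$. Each column of $(I+\gamma C)^t$, split into real and imaginary parts, is an orbit of a rational block.

Let $N$ be the direct sum of all these blocks. Its entries are $O(\theta)$, so $|N|\le1/100$ for small $\theta$.

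Next define
$$a_j=\operatorname{Im}\sum_{l=1}^{2b-1}\frac{(-1)^{l-1}}l(\zeta_j-1)^l\quad(0\le j\le r),\qquad Y_j=\beta a_j-a_{j+1}\quad(0\le j<r),$$
$$Z_0=(x-a_0)^2,\qquad Z_j=(x-a_0)Y_j\quad(j=2,4,\dots,r-1).$$
For a small rational $\delta_0>0$, let $H$ be the sum of the squares of the following quantities:

- (A) $\delta/\delta_0$, $\ \delta x$, and $\beta\zeta_*$;
- (B) $\beta|\zeta_j-1|^2$ for $0\le j\le r$;
- (C) $\beta^{r+2}Y_0$;
- (D) $Z_2-39$;
- (E) $\delta Z_j^h$ for $j=0,2,\dots,r-1$;
- (F) $\tilde P(Z_2,Z_0,Z_4,Z_6,\dots,Z_{r-1})$.

Since $\delta=u/s$, the only denominators in $H$ are powers of $s$ and $u$. Choose an integer $A\ge1$ so that $(su)^{2A}(H-1)$ is a polynomial divisible by $su$. The test has value
$$f=1+(su)^{2A}(H-1).$$
In particular, $f=1$ when $su=0$.

All implied constants below are computable from $P$ and do not depend on $c$, $\gamma$, or $t$. We take $\delta_0$ small in terms of these constants.

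**A phase estimate.** Suppose that $0<\delta\le\delta_0$ and $1\le x\le\beta$. Then $t=x\beta^J/(c\gamma)\ge\beta^J$ and $\zeta_j=(1+\mathrm ix\beta^j/t)^t$. Hence $|\zeta_j|=1+O(\delta)$, and one value of the argument of $\zeta_j$ is
$$t\arctan(x\beta^j/t)=x\beta^j+O(\beta^{3r+3-2J})=x\beta^j+O(\delta^b).$$
If also $|\zeta_j-1|^2\le\delta$, the logarithmic series shows that $a_j$ is within $O(\delta^b)$ of the principal argument of $\zeta_j$.

**Proof of assertion 1.** Suppose that $f<1$. Then $su\ne0$ and $H<1$, so every quantity in (A)–(F) has absolute value less than $1$.

By (A), $|\delta|<\delta_0$. A negative $\delta$ would give $\zeta_*\ge1$, because $J$ is odd, and this contradicts (A). So $\delta>0$ and $e^{-2x}\le\zeta_*\le\delta$. Thus
$$\tfrac12\log\beta\le x\le\beta. \tag{7}$$
By (B) and the phase estimate, there are integers $I_j=O(\beta^{j+1})$ with
$$x\beta^j=2\pi I_j+a_j+O(\delta^b),\qquad a_j=O(\delta^{1/2}).$$
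Put $q=I_0$, so that $1\le q\le\beta$ by (7). Comparing consecutive values of $j$ gives
$$Y_j=2\pi(I_{j+1}-\beta I_j)+O(\delta^{r+3}).$$
Condition (C) now yields $\beta q=I_1+O(\delta^{r+2})$. Since $I_j=O(\beta^r)$ for $j<r$, we get
$$qY_j=2\pi n_j+O(\delta^2),\qquad\text{where } n_j=qI_{j+1}-I_1I_j\in\mathbb Z .$$
Moreover, $x-a_0=2\pi q+O(\delta^b)$ and $Y_j=O(\beta)$. Therefore
$$Z_0=4\pi^2q^2+O(\delta),\qquad Z_j=4\pi^2n_j+O(\delta)\quad(j=2,4,\dots,r-1). \tag{8}$$
As $4\pi^2=39.47\ldots$, condition (D) forces $n_2=1$.

By (E), the gradient of $\tilde P$ is $O(\beta^{(h-1)/h})$ within unit distance of the point in (F). So (F) and (8) give
$$(4\pi^2)^h\,\big|P(q^2,n_4,n_6,\dots,n_{r-1})\big|\le1+O(\delta^{1/h})<2 .$$
The value of $P$ here is an integer, so it is zero, and $q\in\mathcal S(P)$. Finally, $x\le2\pi q+1$, and (7) gives $t\le xe^{2Jx}/(c\gamma_0)$. This bounds $t$ in terms of $q$.

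**Proof of assertion 2.** Let $q\to\infty$ along a sequence with small solutions $X$. Put
$$\beta=\lceil e^q\rceil+1/q,\qquad\gamma=\gamma_0+1/\beta,\qquad p=q\beta,$$
so that $p$ is an integer with $p\equiv1\pmod q$. Set $n_0=0$, $n_2=1$, and $(n_4,n_6,\dots,n_{r-1})=X$.

We choose the odd-indexed $n_j$ so that the recursion
$$I_0=q,\qquad I_{j+1}=(pI_j+n_j)/q\quad(0\le j<r)$$
stays in the integers. It begins with $I_1=p$. For odd $j$, take $0\le n_j<q^2$ with $n_j\equiv-pI_j-qn_{j+1}\pmod{q^2}$. Then $I_{j+1}$ is an integer congruent to $-n_{j+1}$ modulo $q$, so $I_{j+2}$ is an integer too. Both $q$ and all the $|n_j|$ are at most $\beta^{o(1)}$.

For $0\le j\le r$, let
$$\psi_j=\frac{2\pi}q\sum_{l=j}^{r-1}n_l\,\beta^{j-l-1}.$$
Then $|\psi_j|\le\delta^{1-o(1)}$, and $\beta\psi_j-\psi_{j+1}=2\pi n_j/q$ for $j<r$. With $x^*=2\pi q+\psi_0$, induction gives $x^*\beta^j=2\pi I_j+\psi_j$.

Let $t$ be an integer nearest to $x^*\beta^J/(c\gamma)$. Then $x=x^*+O(\delta^J)$, so $x\beta^j=2\pi I_j+\psi_j+O(\delta^b)$. The phase estimate gives $|\zeta_j-1|\le\delta^{1-o(1)}$ and then $a_j=\psi_j+O(\delta^b)$. Hence
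$$Y_j=2\pi n_j/q+O(\delta^{r+3}),$$
and (8) holds.

The quantities in (A) tend to zero, since $\beta\zeta_*\le\beta e^{-x}=O(e^{q-2\pi q})$. So do those in (B), (C), and (E). The quantity in (F) is at most $\delta^{1-o(1)}$ in absolute value, because $P(q^2,X)=0$. Thus $H\to(4\pi^2-39)^2<1/4$. Since $su\to\infty$, we have $f\to-\infty$. ∎

### 3.3 From Programs to Networks

Let $W_e$ be the set of nonnegative integers enumerated by program $e$. We use two published results.

*Matiyasevich's single-fold theorem* [13], applied to the relation $i\in W_e$, gives an equation in $e,i,y_1,\dots,y_l$ built with addition, multiplication, and exponentiation. It has exactly one solution $y$ in nonnegative integers if $i\in W_e$, and none otherwise.

*Davis's systems* [5, Section 3] concern the integers $x_k(a)$ and $y_k(a)$ defined, for $a\ge2$, by
$$x_k(a)+y_k(a)\sqrt{a^2-1}=\big(a+\sqrt{a^2-1}\big)^k .$$
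They satisfy $a^k\le x_k(a)\le(2a)^k$. On positive integers, each of the relations $x=x_k(a)$ and $m=n^k$ is equivalent to the solvability of a fixed polynomial system. We also need the sizes of the solutions exhibited in Davis's proofs.

- For $x=x_k(a)$, the solution consists of $y=y_k(a)$, $u=x_{2ky}(a)$, an integer $b=O(uy)$, the number $x_k(b)$, and numbers no larger than these. All have logarithm $O(k^2y\log a)=O(x^4)$.
- For $m=n^k$, put $w=\max(n,k)+1$. The solution uses the first system once, with $a=x_{w-1}(w)$ and $x=x_k(a)=2^{O(w^3)}$. Its other entries are polynomially bounded in $x$. All entries therefore have logarithm $2^{O(w^3)}$.

**Proposition 3.** *From $e$ one can compute a polynomial $P_e$, with a fixed number of variables and bounded degree, with the following properties. If $W_e$ is empty, then $\mathcal S(P_e)$ is empty. If $W_e$ is finite, then $\mathcal S(P_e)$ is finite. If $W_e$ is infinite, then $P_e$ has small solutions.*

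*Proof.* In Matiyasevich's equation, name the base, exponent, and value of each power by new variables. This preserves uniqueness of the solution. Let $\sigma$ be $2+i$ plus the sum of all the other variables, and add the conditions
$$x=x_{\sigma^4}(2),\qquad Z=x^{10}.$$
Treat $i$ as an unknown. Each $i\in W_e$ determines exactly one value $Z=q^2$, with $q=x^5\ge i$, and no other values of $Z$ occur.

Replace the powers and the Pell condition by Davis's systems. A power with base or exponent zero is a polynomial condition and is included as a separate case. Combine conditions by sums of squares and cases by products, and express nonnegativity with four squares. This gives $P_e$, in which $e$ affects only the coefficients, and it proves the first two claims.

For $i\in W_e$, the bounds above give a solution $X$ with $\log(1+\|X\|_\infty)\le O(x^4)+2^{O(\sigma^3)}$. Since $x\ge2^{\sigma^4}$, this is $o(q)$ as $i\to\infty$. ∎

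We can now state the main construction.

**Proposition 4.** *There is an integer $n_0$, depending only on $\varepsilon$, with the following property. From a program $e$ and a rational $\alpha_0\in(0,1)$ one can compute a network $G_e$ on the complete loopless digraph with $n_0$ nodes such that, for two players with one seed each:*

1. *if $W_e$ is empty, an equilibrium exists for all $\alpha\in(0,1)$ and all $T\ge1$;*
2. *if $W_e$ is finite, there is a $T_0$ such that an equilibrium exists for all $\alpha\in(0,1)$ and all $T\ge T_0$;*
3. *if $W_e$ is infinite, no equilibrium exists along a sequence of pairs $(\alpha,T)$ with $\alpha$ rational, $\alpha\to\alpha_0$, and $T\to\infty$.*

*One can also compute a network $G_e'$ for which the same statements hold with existence and nonexistence exchanged. In both networks, opinions at time $T$ agree to within $(1-\alpha/5)^T$.*

*Proof.* Apply Proposition 2 to $P_e$ with $\gamma_0=\alpha_0/(2-\alpha_0)$, and then apply Proposition 1. The dimension of the test and the bound on its degree do not depend on $e$ or $\alpha_0$. For $G_e'$, replace $F$ by $-F$. ∎

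## 4 Computational Properties of the Settling Time

We now turn Proposition 4 into lower bounds. Recall that $\Sigma_1$ is the class of the halting problem, $\Pi_1$ is the class of its complement, and $\Sigma_2$ consists of the properties of the form "there is an integer $i$ such that for all integers $j$ a decidable condition holds." A $\Sigma_2$-complete problem stays undecidable even with an oracle for halting. Emptiness of $W_e$ is $\Pi_1$-complete, and finiteness of $W_e$ is $\Sigma_2$-complete [17].

**Proposition 5.** *Fix any nonempty open interval $\mathcal A\subseteq(0,1)$ with rational endpoints. For two players with one seed each, on weighted directed networks with $n_0$ nodes:*

1. *deciding whether $T^*(G)<\infty$ is $\Sigma_2$-complete;*
2. *no algorithm outputs an upper bound on $T^*(G)$ for every $G$ with $T^*(G)<\infty$;*
3. *deciding whether every horizon is safe is $\Pi_1$-complete;*
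4. *deciding whether an equilibrium exists for some $\alpha\in\mathcal A$ and some $T\ge1$ is $\Sigma_1$-complete.*

*Proof.* Membership in the stated classes follows from Tarski's theorem, applied to one horizon at a time. Choose a rational $\alpha_0\in\mathcal A$. By Proposition 4, $T^*(G_e)$ is finite exactly when $W_e$ is finite. This proves 1.

Suppose that an algorithm as in 2 existed. With a halting oracle, we could ask whether it halts on $G$ and, if so, whether some horizon beyond its output is unsafe. This would decide whether $T^*(G)<\infty$, contradicting 1.

For 3 and 4, pass from $e$ to a program $e'$ that enumerates all nonnegative integers if $W_e$ is nonempty and nothing otherwise. Then use $G_{e'}$ and $G'_{e'}$, respectively. ∎

Assertion 3 limits the possible answers to the open problem in [9]. Take any condition on networks that an algorithm can confirm and that makes every horizon safe. The networks satisfying it form a recursively enumerable set. It must therefore miss infinitely many $n_0$-node networks on which every horizon is safe.

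Our networks are directed, and their most central nodes are tied. The next result shows that the ties are necessary. It also shows that directedness is necessary if Schanuel's conjecture holds. Call $G$ *undirected* if its weights are obtained by normalizing symmetric edge weights at each node.

**Proposition 6.** *Consider two players with one seed each.*

1. *If $G$ has a unique most central node and the closure of $\mathcal A$ lies in $(0,1)$, then $T^*(G)$ is finite and computable.*
2. *If $G$ is undirected, then the safety of a sufficiently large horizon depends only on its parity. Assuming Schanuel's conjecture, $T^*(G)\in\mathbb N\cup\{\infty\}$ is computable for such networks.*

*Proof.* For 1, the entries of $\Gamma^{n-1}$ have a computable positive lower bound on $\mathcal A$. So $\Gamma^T$ converges at a computable rate, uniformly in $\alpha\in\mathcal A$. The limiting margins of the most central node against the other nodes are positive. We can thus compute a horizon after which that node is unbeaten, and check the earlier horizons one by one.

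For 2, the matrix $L$ is diagonalizable with real algebraic eigenvalues $\lambda$ and projections $\Pi_\lambda$, and
$$\Gamma^T=\sum_\lambda(1-\alpha+\alpha\lambda)^T\,\Pi_\lambda .$$
Fix the parity of $T$. Write each nonzero power as a sign times $\exp(T\log|1-\alpha+\alpha\lambda|)$, and clear the positive denominators in (1). Safety becomes a first-order formula in a real variable $T$ over the real exponential field.

By Wilkie's theorem [20], every subset of $\mathbb R$ definable in this field is a finite union of points and intervals. The formula is therefore eventually constant. Under Schanuel's conjecture, the theory of this field is decidable [12]. We can then search for an integer beyond which the formula is constant, find its value there, and check the earlier horizons. ∎

When the rate is known exactly, we obtain a weaker lower bound. The *Positivity problem* asks whether all terms of an integer linear recurrence sequence are nonnegative. To our knowledge its decidability is open, and an algorithm would settle open problems in Diophantine approximation [15].

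**Proposition 7.** *Fix a rational $\alpha\in(0,1)$. For two players with one seed each, on networks of unrestricted size, an algorithm deciding whether an equilibrium exists at every horizon would decide the Positivity problem.*

*Proof.* After checking finitely many initial terms, we may write the sequence as $u_t=p^\intercal K^tq$, with integer vectors $p,q$ and a nonsingular integer matrix $K$.

The matrix $K$ has a logarithm $X\in\mathbb C[K]$, so $K^2=\exp(X+\bar X)$ with $X+\bar X\in\mathbb R[K]$. Take $r$ large, and take $K_1\in\mathbb Q[K]$ close to $\exp((X+\bar X)/r)$. Then $K_1$ and $K_2=K^2K_1^{-r}$ commute and can both be made arbitrarily close to $I$. Such a pair can be found by exhaustive search.

Let $\gamma=\alpha/(2-\alpha)$. Build $N$ from copies of $(K_1-I)/\gamma$ and $(K_2-I)/\gamma$, one for each column of $K_1^t$ and of $K_2^t$. Since $K^{2t}=(K_1^t)^rK_2^t$, we get a test with $f(\gamma,t)=2u_{2t}+1$. By Proposition 1, the resulting network has an equilibrium at horizon $T$ exactly when $u_{2T-2}\ge0$. A second network handles the odd-indexed terms. ∎

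## 5 Discussion and Future Work

For two players with one seed each, the consensus game is solved by choosing a most central node. We have shown that this guarantee has no effective finite-horizon version that holds on all weighted directed networks and throughout an interval of learning rates. Slow convergence is not the cause. Opinions in our networks agree to within $(1-\alpha/5)^T$, but they never agree exactly, and the remaining disagreement breaks the ties among the most central nodes.

Earlier hardness results for competitive diffusion, such as [8], concern a single finite game and hence a decidable question. The closest work on long-run behavior comes from linear dynamical systems. Akshay et al. [1] and Vahanwala [19] show that threshold questions about Markov chains are as hard as Positivity, and Proposition 7 is an analogue for equilibria. Derksen and Masser [7] and Karimov et al. [10] obtain undecidability from Hilbert's tenth problem by using several independent times. Proposition 2 uses one time and one real parameter, a setting in which point-to-point reachability is decidable [3].

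The idea of deriving uncomputable bounds from single-fold representations is Matiyasevich's [13]. A recent preprint [14] announces such representations without exponentiation. Our proofs do not depend on it.

Several questions remain. We do not know whether the problem is undecidable for one known rational rate, or for unweighted digraphs. The number $n_0$ is very large, and we have not tried to reduce it. The decisive margins in our networks also vanish as $T$ grows at rates near $\alpha_0$, so the results do not address approximate equilibria with a fixed tolerance. Finally, [9] proposes letting players choose when to seed. It would be interesting to know whether that choice can take the place of the uncertain rate.
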